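# Purifying the Gaussian Mechanism: Sharp Thresholds at the Gaussian and Subgaussian Widths

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much noise the Gaussian mechanism needs before it can be made $\varepsilon$-pure differentially private (DP) by a correction that usually leaves its output untouched. Let $K$ be the sensitivity set and $\sigma$ the noise scale. If the correction may look at the data, the threshold for $\varepsilon\sigma$ is the Gaussian width of $K$. If it must be a post-processing, the threshold is the *subgaussian width*, the largest value of $\mathbb E\max_{u\in K}\langle u,X\rangle$ over 1-subgaussian vectors $X$. Both thresholds are sharp, including the leading constant, when the width is large compared with the $\ell_2$ sensitivity. Neither involves the dimension or a bound on the range. Their ratio is $\sqrt{\pi/2}$ for sums of vectors in $[-1,1]^d$, and its supremum is the best constant in Talagrand's subgaussian comparison theorem for symmetric sets. For linear queries on a finite universe, we give an explicit purifier that adds a geometric number of random fake records and never enumerates the universe.

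## 1 Introduction

The Gaussian mechanism releases $f(D)+\sigma Z$, where $f(D)\in\mathbb R^d$ and $Z\sim\mathcal N(0,I_d)$. It is the standard example of a mechanism that satisfies approximate DP but not pure DP.

**Definition 1 (Differential privacy [DR14]).** Datasets are finite multisets, and two are neighbors if they differ by adding or removing one record. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathcal M(D)\in S]\le e^\varepsilon\,\mathbb P[\mathcal M(D')\in S]+\delta$ for all neighbors $D,D'$ and events $S$. The case $\delta=0$ is called $\varepsilon$-DP, or pure DP.

Lin, Wang, Ma and Wang [LWMW25] remove $\delta$ by a post-processing that they call *purification*. It replaces the output by a uniform point with probability $\omega$ and then adds Laplace noise. It applies to any mechanism with bounded range, and it is accurate once $\log(1/\delta)$ is of order $d$, up to logarithms. For a Gaussian mechanism with $\ell_2$ sensitivity $\Delta$, this means clipping the output and taking $\sigma\gtrsim\Delta\sqrt d/\varepsilon$.

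That purifier uses nothing about the mechanism beyond its range and privacy parameters. Usually we also know that the noise is Gaussian, and we know the directions in which one record can move the answer. This suggests the following question.

*How large must $\sigma$ be for the Gaussian mechanism to become $\varepsilon$-DP after its output is changed with probability only $\omega$? Does it matter whether the change may depend on the data?*

Such a correction preserves every high-probability guarantee of the Gaussian mechanism at once. Error bounds in every norm, confidence intervals and tests each lose at most $\omega$ in probability.

### 1.1 Summary of the Results

Let $K$ be a symmetric convex set containing $f(D)-f(D')$ for all neighbors. Write $w(K)$ for its Gaussian width and $w_{\rm sg}(K)$ for its subgaussian width (Definition 3). Fix $\omega\in(0,1)$ and $\varepsilon\le1$, and let $o(1)$ refer to $w(K)/\Delta\to\infty$.

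1. Purification by post-processing has threshold $\varepsilon\sigma=(1+o(1))\,w_{\rm sg}(K)$ (Theorem 1).
2. For linear queries on a universe of size $N$, an explicit post-processing works at $\varepsilon\sigma=\Delta\sqrt{2\ln(2N/\omega)}$. It evaluates the queries on $\omega/(1-\omega)$ random records in expectation (Theorem 2).
3. With access to the data, the threshold is $\varepsilon\sigma=(1+o(1))\,w(K)$. Below it, no $\varepsilon$-DP mechanism for a sum is even within total variation (TV) distance $\omega$ of the Gaussian mechanism (Theorem 3). The error term $O(w^{1/3}\Delta^{2/3})$ cannot be improved (Example 1).
4. Post-processing costs at most a universal constant factor in noise. This statement is equivalent to Talagrand's comparison theorem (Corollary 1).

**Table 1.** The value of $\varepsilon\sigma$ needed for purification, for fixed $\omega$. The second column omits constants and logarithms. The last two omit factors $1+o(1)$.

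| Sensitivity set | [LWMW25] | Post-processing | With the data |
|---|---|---|---|
| Unit $\ell_2$ ball | $\sqrt d$ | $\sqrt d$ | $\sqrt d$ |
| Cube $[-1,1]^d$ | $d$ | $d$ | $\sqrt{2/\pi}\,d$ |
| Unit $\ell_1$ ball (histograms) | $\sqrt d$ | $\sqrt{2\ln d}$ | $\sqrt{2\ln d}$ |
| Second moments of unit vectors in $\mathbb R^m$ | $m$ | $\Theta(\sqrt m)$ | $\Theta(\sqrt m)$ |
| $k$-way marginals of $m$ bits, $d=\binom mk$ | $d$ | $O(\sqrt{dm})$ | $O(\sqrt{dm})$ |

**Technical summary.** Gaussian noise fails pure DP because the slope of its log-density along $K$ is unbounded. Suppose the excess slope can be covered by a light mixture of shifted Gaussians. Those have excess slopes of their own, which the same mixture covers again, and the resulting geometric series is pure DP. By duality, the only obstruction to such a cover is a subgaussian measure on which the slope is large. The same measures give a matching lower bound against every post-processing. With access to the data, the cover need not be a Gaussian mixture, and Gaussian isoperimetry bounds its mass.

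### 1.2 Related Work

The notion of purification studied here comes from [LWMW25]. Bun et al. [BGH+23] give general conversions between privacy and stability notions, at the price of more samples.

For linear queries, pure and approximate DP have mostly been compared through their errors. The $K$-norm mechanism [HT10] and the analysis of [NTZ13] already exhibit the factor $\sqrt{\log N}$. Gaussian width appears in the pure-DP error bounds of [Nik23, CNS26]. Fitzsimons [Fit26] obtains the square-root rate for pure-DP query release by replacing a likelihood with its distance-penalized envelope, a device related to [BCSZ18]. Zou [Zou26] obtains pure-DP query release by smoothing the input with Laplace noise, which is close in spirit to Section 4. We therefore do not claim the order $\sqrt{\log N}$ as new. To our knowledge, the two thresholds, their converses, and the purifier of Section 4 are new.

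Several tools are borrowed. The density in Theorem 3(a) is the envelope just mentioned, applied to a Gaussian likelihood. In one dimension it is Huber's least favorable density [Hub64]. Lemma 2 is a duality of the kind used to characterize e-variables [LRR25]. The lower bounds average over translations, as in [BDKT12], and one uses an elementary case of Wang's Harnack inequality [Wan97].

## 2 Algorithm: Purifying Gaussian Noise with Geometric Jumps

The purifier adds a geometric number of independent jumps to the output. Only the jump distribution $\nu$ depends on the problem.

> **Algorithm 1: Geometric-jump purification**
>
> **Input:** output $y$ of the Gaussian mechanism, level $\omega\in(0,1)$, distribution $\nu$ on $\mathbb R^d$.
> 1. Draw $G$ with $\mathbb P[G=j]=(1-\omega)\omega^j$ for $j=0,1,2,\dots$
> 2. Draw $V_1,\dots,V_G$ independently from $\nu$.
>
> **Output:** $y+V_1+\dots+V_G$.

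**Notations.** We write $|\cdot|$ for the Euclidean norm, $\varphi$ for the density of $Z$, $\Phi$ for the standard normal distribution function, and $\bar\Phi=1-\Phi$. Put
$$e_v(z)=\exp\big(\langle v,z\rangle-|v|^2/2\big)=\varphi(z-v)/\varphi(z).$$

**Assumption 1.** The set $K\subset\mathbb R^d$ is compact, convex and symmetric about the origin, with $\Delta=\max_{u\in K}|u|>0$.

Its support function $h(z)=\max_{u\in K}\langle u,z\rangle$ is a $\Delta$-Lipschitz seminorm. A statistic $f$ is *$K$-sensitive* if $f(D)-f(D')\in K$ for all neighbors. The basic example is the sum $f_K(D)=\sum_{x\in D}x$ of records from $K$.

**Definition 2 (Purifier).** An *$(\varepsilon,\omega)$-purifier for $(K,\sigma)$* is a Markov kernel $P$ on $\mathbb R^d$ with two properties. First, $P(y,\{y\})\ge1-\omega$ for every $y$. Second, applying $P$ to $f(D)+\sigma Z$ is $\varepsilon$-DP for every $K$-sensitive $f$.

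**Definition 3 (Widths).** A nonnegative measure $\pi$ on $\mathbb R^d$ is *subgaussian* if $\int e_v\,d\pi\le1$ for all $v$. Its total mass may be less than one. A random vector is *1-subgaussian* if its law is subgaussian. Define
$$w(K)=\mathbb E\,h(Z),\qquad w_{\rm sg}(K)=\sup\{\mathbb E\,h(X):X\text{ is 1-subgaussian}\}.$$

The vector $Z$ is 1-subgaussian, and every 1-subgaussian $X$ has $\mathbb E XX^\top\preceq I$. Hence $w\le w_{\rm sg}\le\Delta\sqrt d$. Error terms are expressed through
$$L=\ln\frac{e}{\omega(1-\omega)}>2,\qquad \mathcal E(x)=\max\big\{(x\Delta^2L)^{1/3},\ \Delta\sqrt L\big\}.$$

**Theorem 1 (Threshold for post-processing).** *Let $\omega\in(0,1)$ and $\varepsilon,\sigma>0$.*

*(a) If $\varepsilon\sigma\ge w_{\rm sg}+5\,\mathcal E(w_{\rm sg})$, then for some $\nu$, Algorithm 1 is an $(\varepsilon,\omega)$-purifier for $(K,\sigma)$.*

*(b) Suppose $\varepsilon\le1$ and $K$ has nonempty interior. If any $(\varepsilon,\omega)$-purifier for $(K,\sigma)$ exists, then $\varepsilon\sigma\ge w_{\rm sg}-\Delta\sqrt{2L}$.*

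Part (a) is proved in Section 3 and part (b) in Appendix A.

**Remark.** Part (b) covers all kernels, additive or not, and uses privacy only for the statistic $f_K$. The leading term does not depend on $\omega$: keeping the output 1% of the time requires asymptotically as much noise as keeping it 99% of the time.

The quantities $w$, $w_{\rm sg}$, $\Delta$ and the error terms all scale linearly with $K$. In proofs we may therefore take $\sigma=1$, by replacing $K$ with $K/\sigma$.

## 3 Technical Lemmas: from Subgaussian Width to Pure DP

The first lemma reduces the privacy of Algorithm 1 to one pointwise inequality.

**Lemma 1 (Privacy certificate).** *Let $\sigma=1$, $t\in\mathbb R$ and $\kappa>0$. Suppose*
$$h(z)\le t+\kappa\omega\,\mathbb E_{V\sim\nu}\,e_V(z)\qquad\text{for all }z. \tag{1}$$
*Then Algorithm 1 is a $(t+\kappa,\omega)$-purifier.*

*Proof.* The input is unchanged when $G=0$. Let $S=V_1+\dots+V_G$. The total noise $Z+S$ has the positive smooth density $g(z)=\mathbb E\varphi(z-S)$. Conditioning on whether $G=0$ gives
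$$g=(1-\omega)\varphi+\omega\,g*\nu\ \ge\ \omega\,g*\nu.$$
For $u\in K$, multiplying (1) by $\varphi$ gives
$$|\partial_u\varphi|\le h\varphi\le t\varphi+\kappa\omega\,\varphi*\nu.$$
Convolving with the law of $S$, we get
$$|\partial_ug|\le tg+\kappa\omega\,g*\nu\le(t+\kappa)g.$$
Thus $g(z+u)\le e^{t+\kappa}g(z)$ for all $z$ and all $u\in K$. ∎

The second lemma identifies the obstruction to (1). Its proof is in Appendix A.

**Lemma 2 (Duality).** *Let $F:\mathbb R^d\to[0,\infty)$ and $\theta>0$. Suppose $\int F\,d\pi\le\theta$ for every finitely supported subgaussian measure $\pi$. Then some probability distribution $\nu$ satisfies $F(z)\le\theta\,\mathbb E_{V\sim\nu}e_V(z)$ for all $z$.*

It remains to bound the upper tail of $h$ under a subgaussian measure. Chaining would lose a constant factor in front of the width. The next lemma avoids this loss.

**Lemma 3 (Tail bound with leading constant one).** *For every subgaussian measure $\pi$, every $s\in(0,1]$ and every $x\ge0$,*
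$$\pi\{h\ge\sqrt{1+s}\;w_{\rm sg}+x\}\le\exp\Big(-\frac{s\,x^2}{8\Delta^2}\Big).$$

*Proof.* Call the set $A$. We may assume $\pi(A)=e^{-b}>0$. Let $X$ have law $\pi$ conditioned on $A$. Then
$$\Lambda(v):=\ln\mathbb Ee^{\langle v,X\rangle}\le|v|^2/2+b.$$
The continuous function $\Lambda(v)-(1+s)|v|^2/2$ vanishes at $0$ and is at most $b-s|v|^2/2$. It therefore attains its maximum at some $v_*$ with $|v_*|\le\sqrt{2b/s}$.

Let $Y$ have the law of $X$ reweighted by $e^{\langle v_*,X\rangle-\Lambda(v_*)}$. Then $Y\in A$ almost surely. By maximality of $v_*$,
$$\ln\mathbb Ee^{\langle v,Y\rangle}=\Lambda(v_*+v)-\Lambda(v_*)\le(1+s)\big(\langle v_*,v\rangle+|v|^2/2\big)\quad\text{for all }v.$$
So $(Y-(1+s)v_*)/\sqrt{1+s}$ is 1-subgaussian. Consequently
$$\sqrt{1+s}\,w_{\rm sg}+x\le\mathbb E\,h(Y)\le\sqrt{1+s}\,w_{\rm sg}+(1+s)\Delta\sqrt{2b/s}.$$
Since $1+s\le2$, this gives $b\ge sx^2/(8\Delta^2)$. ∎

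*Proof of Theorem 1(a).* Take $\sigma=1$ and write $\mathcal E=\mathcal E(w_{\rm sg})$. Choose $s=\min\{1,(\Delta\sqrt L/w_{\rm sg})^{2/3}\}$, so that $sw_{\rm sg}\le\mathcal E$ and $\Delta\sqrt{L/s}\le\mathcal E$. Set
$$\tau=2\Delta/\sqrt s,\qquad a=\sqrt{2L}\ge2,\qquad t=\sqrt{1+s}\,w_{\rm sg}+\tau a,\qquad\kappa=\tau/a.$$
By Lemma 3, every subgaussian measure $\pi$ satisfies
$$\int(h-t)_+\,d\pi\le\tau\int_a^\infty e^{-y^2/2}\,dy\le\frac\tau a\,e^{-L}\le\kappa\omega.$$
Lemma 2, with $F=(h-t)_+$ and $\theta=\kappa\omega$, gives a distribution $\nu$ satisfying (1). Finally,
$$t+\kappa\le w_{\rm sg}+\tfrac12sw_{\rm sg}+\tfrac54\tau a\le w_{\rm sg}+\Big(\tfrac12+\tfrac{5\sqrt2}2\Big)\mathcal E\le\varepsilon,$$
and Lemma 1 applies. ∎

## 4 Pure DP Query Release with Fake Records

For a finite universe the certificate is explicit. Each jump is a uniformly random record with a random sign and a fixed weight.

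**Theorem 2.** *Let $f(D)=\sum_{x\in D}q(x)$, where $q:\mathcal X\to\mathbb R^d$, $|\mathcal X|=N$ and $|q(x)|\le\Delta$. Let $\varepsilon>0$, and set*
$$\ell=\ln(2N/\omega),\qquad\sigma=\Delta\sqrt{2\ell}/\varepsilon.$$
*Let $\nu$ be the law of $\pm(2\ell/\varepsilon)\,q(x)$, with the sign and $x\in\mathcal X$ uniform and independent. Then Algorithm 1 applied to $f(D)+\sigma Z$ is $\varepsilon$-DP and unbiased, with total mean squared error at most $\sigma^2\big(d+\frac{2\ell\omega}{1-\omega}\big)$. It samples $\omega/(1-\omega)$ records in expectation.*

*Proof.* Take $\sigma=1$, $K=\operatorname{conv}\{\pm q(x)\}$ and $\beta=2\ell/\varepsilon$. Then $\beta^2\Delta^2/2=\ell$. Keeping only the atom of $\nu$ that attains $h(z)$,
$$\omega\,\mathbb E\,e_V(z)\ge\frac{\omega}{2N}\,e^{\beta h(z)-\ell}=e^{\beta(h(z)-\varepsilon)}\ge1+\beta\,(h(z)-\varepsilon).$$
This is (1) with $\kappa=1/\beta$ and $t=\varepsilon-1/\beta$, so Lemma 1 gives privacy. The other claims hold because $\mathbb EG=\omega/(1-\omega)$ and the jumps are independent and centered, with $|V|^2\le2\ell\sigma^2$. ∎

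For example, consider the $d=\binom mk$ conjunctions of $k$ out of $m$ bits, with $1\le k<m$. Here $N=2^m$ and $\Delta=\sqrt d$. With $\omega=1/2$, Theorem 2 releases all counts with root mean squared error $O(\sqrt{dm}/\varepsilon)$ per count, in time polynomial in $d$ and the dataset size. The general implementation of the $K$-norm mechanism takes time polynomial in $2^m$. The polynomial-time results with this error that we know of cover $k\le2$ [Nik23, CNS26].

The leading constant $\sqrt2$ in $\sigma$ is optimal for fixed $\omega$ and $\varepsilon\le1$. Indeed, the histogram has $\Delta=1$ and $w=(1+o(1))\sqrt{2\ln N}$, so Theorem 3(b) below matches it.

## 5 Purification with Access to the Data

Now let the replacement output depend on the data. For $\sigma=1$, let $C=\{z:h(z)\le\varepsilon\}$, the region where the Gaussian log-density has slope at most $\varepsilon$ along $K$. We use additive noise with density proportional to
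$$\varphi(z)\exp\big(\tfrac12\operatorname{dist}(z,C)^2\big). \tag{2}$$

**Theorem 3 (Threshold with access to the data).** *Let $\omega\in(0,1)$ and $\varepsilon,\sigma>0$.*

*(a) Suppose $\varepsilon\sigma\ge w+\Delta\sqrt{2L}$. Then there is an additive noise that is $\varepsilon$-DP for every $K$-sensitive statistic, and whose density is everywhere at least $1-\omega$ times that of $\sigma Z$.*

*(b) Let $f(D)=\sum_{x\in D}q(x)$ for a bounded map $q:\mathcal X\to\mathbb R^d$, and let $K$ be the closed convex hull of $\pm q(\mathcal X)$. Suppose $\varepsilon\le1$ and some $\varepsilon$-DP mechanism $\mathcal M$ satisfies*
$$d_{\rm TV}\big(\mathcal M(D),\mathcal N(f(D),\sigma^2I)\big)\le\omega\qquad\text{for all }D.$$
*Then $\varepsilon\sigma\ge w-6\,\mathcal E(w)$.*

The proof is in Appendix B. The mechanism in (a) can be run by keeping the Gaussian output with probability $1-\omega$, and otherwise adding noise from the residual density to $f(D)$. It thus offers the same guarantee as a purifier, except that the rare branch reads $f(D)$. In (b), $\mathcal M$ may depend on the dataset arbitrarily.

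Since $h(Z)$ fluctuates by only $O(\Delta)$, one might expect an error term $O(\Delta)$ in (b). That is false.

**Example 1 (Tightness of the error term).** Fix $\omega\in(0,1)$ and $\varepsilon\in(0,1]$. There are sets $K$, each a product of $\ell_1$ balls, with $w/\Delta\to\infty$ and the following property. For some $\sigma$ with
$$\varepsilon\sigma\le w-c_\omega\,w^{1/3}\Delta^{2/3},$$
an additive noise within TV distance $\omega$ of $\sigma Z$ is $\varepsilon$-DP for every $K$-sensitive statistic. Here $c_\omega>0$ depends only on $\omega$. The construction is in Appendix B.3.

## 6 The Price of Post-processing

Let $K$ have nonempty interior. Let $\sigma_{\rm post}(K)$ be the infimum of the scales $\sigma$ that admit an $(\varepsilon,\omega)$-purifier. Let $\sigma_{\rm TV}(K)$ be the infimum of the scales at which the Gaussian mechanism for $f_K$ is within TV distance $\omega$ of an $\varepsilon$-DP mechanism on all datasets. Clearly $\sigma_{\rm TV}\le\sigma_{\rm post}$.

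Talagrand's comparison theorem, a consequence of the majorizing measure theorem [Tal87; Ver18, Section 8.6], gives a universal constant $C_0$ such that
$$w_{\rm sg}(K)\le C_0\,w(K)\qquad\text{for all }d\text{ and }K. \tag{3}$$
Theorems 1–3 do not use it.

**Corollary 1.** *Let $\varepsilon\le1$.*

*(a) For $\omega\le1/100$, both $\sigma_{\rm post}$ and $\sigma_{\rm TV}$ equal, up to universal constant factors,*
$$\frac{w(K)+\Delta\sqrt{\ln(1/\omega)}}{\varepsilon}.$$

*(b) For fixed $K$ and $\omega\in(0,1)$, the Cartesian powers of $K$ satisfy*
$$\lim_{m\to\infty}\frac{\sigma_{\rm post}(K^m)}{\sigma_{\rm TV}(K^m)}=\frac{w_{\rm sg}(K)}{w(K)}.$$
*For $K=[-1,1]$ this limit is $\sqrt{\pi/2}$.*

The proof is in Appendix C. By (a), for Gaussian noise the rule of [LWMW25] that replaces $\log(1/\delta)$ by $d$ improves to replacing it by $(w/\Delta)^2+\log(1/\omega)$, and no further. By (b), any universal bound on $\sigma_{\rm post}/\sigma_{\rm TV}$ implies (3) with the same constant. The supremum of the limits in (b) is exactly the best constant in (3).

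## 7 Conclusion and Limitation

The Gaussian mechanism can be purified at the Gaussian width with access to the data, and at the subgaussian width without it. Both values are asymptotically optimal, and they can differ by a constant factor.

For general $K$, the jump distribution in Theorem 1 comes from duality, and we give no efficient way to find it. The lower bounds allow datasets of unbounded size. They concern closeness to the Gaussian mechanism, so a pure-DP mechanism with a different noise shape may have smaller error. All mechanisms assume exact real arithmetic. We do not know whether the error term in Theorem 1(a) is tight.

## Appendix A Deferred Proofs in Sections 2 and 3

### A.1 Proof of Lemma 2

Let $\mathcal R$ be the set of nonnegative Borel measures on $\mathbb R^d$ of mass at most one. It is convex, and weak-* compact in the dual of $C_0(\mathbb R^d)$. For each $z$, the function $v\mapsto e_v(z)$ lies in $C_0(\mathbb R^d)$. Hence the constraint
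$$\theta\int e_v(z)\,d\rho(v)\ge F(z)$$
defines a closed subset of $\mathcal R$. By compactness, it suffices to satisfy the constraints at any finitely many points $z_1,\dots,z_n$.

Suppose this is impossible. Then the compact convex set $\{(\theta\int e_v(z_i)\,d\rho(v))_{i\le n}:\rho\in\mathcal R\}$ is disjoint from the closed orthant $\{y:y_i\ge F(z_i)\text{ for all }i\}$. Strict separation gives a nonzero $p\in\mathbb R^n$ whose supremum on the first set is below its infimum on the orthant. That infimum is finite, so $p\ge0$. Taking $\rho$ to be point masses,
$$\theta M<\sum_ip_iF(z_i),\qquad\text{where }M=\sup_v\sum_ip_ie_v(z_i)\in(0,\infty).$$
The measure with mass $p_i/M$ at $z_i$ is subgaussian and gives $F$ an integral larger than $\theta$. This contradicts the hypothesis.

So some $\rho\in\mathcal R$ satisfies all the constraints. Placing its missing mass at the origin gives $\nu$. ∎

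### A.2 Proof of Theorem 1(b)

Take $\sigma=1$. Let $P$ be a purifier, and let $Q_v$ be its output law on input $v+Z$.

**Step 1: a lower bound on $Q_v$.** Every $v\in\mathbb R^d$ is a value of $f_K$. For $t>0$ and $u\in tK$, adding $\lceil t\rceil$ records moves this value to $v+u$. Since $\varepsilon\le1$, group privacy gives $Q_v\ge e^{-\varepsilon t-1}Q_{v+u}$. Also $Q_{v+u}\ge(1-\omega)\mathcal N(v+u,I)$, by the first property of a purifier. Take the supremum over a countable dense set of $u\in tK$, and use $(1-\omega)/e\ge e^{-L}$. This gives
$$Q_v(dz)\ge\exp\big(t\,h(z-v)-\varepsilon t-t^2\Delta^2/2-L\big)\,\varphi(z-v)\,dz. \tag{4}$$

**Step 2: a test function.** Let $X$ be 1-subgaussian and independent of $Z$, and let $s\in(0,1)$. Then $X_s=\sqrt{1-s}\,X+\sqrt s\,Z$ is 1-subgaussian. Write its density as $\psi\varphi$. Apply the inequality $-|y|^2/(2s)\le-\langle x,y\rangle+s|x|^2/2$ with $y=x-\sqrt{1-s}\,X$ to get
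$$\psi(x)\varphi(x)\le(2\pi s)^{-d/2}e^{-|x|^2+s|x|^2/2}\,\mathbb Ee^{\sqrt{1-s}\langle x,X\rangle}\le s^{-d/2}\varphi(x).$$
Thus $\psi\le s^{-d/2}$. Define $I(v)=\int\psi(z-v)\,Q_v(dz)$. By (4) and Jensen's inequality, for every $v$,
$$I(v)\ge\exp\big(t\,\mathbb Eh(X_s)-\varepsilon t-t^2\Delta^2/2-L\big). \tag{5}$$

**Step 3: averaging over $v$.** Let $B_R$ be the centered ball of radius $R$. By Tonelli's theorem,
$$\int_{B_R}I(v)\,dv=\int dy\int P(y,dz)\int_{B_R}\varphi(y-v)\,\psi(z-v)\,dv.$$
Extending the innermost integral to $\mathbb R^d$ and substituting $x=z-v$ bounds it by $\mathbb E\,e_{z-y}(X_s)\le1$. It is also at most $s^{-d/2}\int_{B_R}\varphi(y-v)\,dv$. Use the first bound when $|y|\le R+\sqrt R$ and the second otherwise:
$$\frac1{\operatorname{vol}(B_R)}\int_{B_R}I(v)\,dv\le(1+R^{-1/2})^d+s^{-d/2}\,\mathbb P[|Z|>\sqrt R].$$
Letting $R\to\infty$ gives $\inf_vI(v)\le1$.

By (5), $\varepsilon\ge\mathbb Eh(X_s)-t\Delta^2/2-L/t$. Jensen's inequality gives $\mathbb Eh(X_s)\ge\sqrt{1-s}\,\mathbb Eh(X)$. Set $t=\sqrt{2L}/\Delta$, let $s\to0$, and take the supremum over $X$. ∎

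## Appendix B Deferred Proofs in Section 5

We use two classical facts [BLM13, Chapters 5 and 10].

* **Concentration.** If $F$ is $\Delta$-Lipschitz, then $\mathbb Ee^{\lambda(F(Z)-\mathbb EF(Z))}\le e^{\lambda^2\Delta^2/2}$ for all real $\lambda$. Hence $\mathbb P[F(Z)>\mathbb EF(Z)+\Delta x]\le e^{-x^2/2}$ for $x\ge0$.
* **Isoperimetry.** If $\mathbb P[Z\in C]\ge\Phi(a)$, then $\mathbb P[\operatorname{dist}(Z,C)>r]\le\bar\Phi(a+r)$ for all $r\ge0$.

We also use the Mills ratio bound $\bar\Phi(a)\ge\Phi'(a)\,a/(1+a^2)$ for $a>0$.

### B.1 Proof of Theorem 3(a)

Take $\sigma=1$. The function (2) is proportional to $e^{-H(z)}$, where
$$H(z)=\tfrac12|z|^2-\tfrac12\operatorname{dist}(z,C)^2=\sup_{c\in C}\big(\langle c,z\rangle-\tfrac12|c|^2\big).$$
For $c\in C$ and $u\in K$ we have $|\langle c,u\rangle|\le\varepsilon$. Therefore $|H(z+u)-H(z)|\le\varepsilon$, which gives $\varepsilon$-DP.

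It remains to bound the total mass $M$ of (2). Define $a$ by $\bar\Phi(a)=e^{-L}$. Since $e^{-L}\le1/(4e)<\bar\Phi(1)$, we have $a>1$. Concentration gives $\mathbb P[Z\in C]\ge\Phi(a)$. By isoperimetry, $\operatorname{dist}(Z,C)$ is stochastically dominated by $(Z_1-a)_+$. Thus
$$M\le\mathbb Ee^{(Z_1-a)_+^2/2}=\Phi(a)+\frac{\Phi'(a)}a\le1+\frac{\bar\Phi(a)}{a^2}\le1+\omega.$$
The normalized density is at least $\varphi/M\ge(1-\omega)\varphi$. ∎

### B.2 Proof of Theorem 3(b)

We first show that for every integer $t\ge1$ and every $s\in(0,1]$,
$$\varepsilon\sigma\ge\Big(1-\frac s2\Big)w-\frac{3t\Delta^2}{2s\sigma}-\frac{2L\sigma}t. \tag{6}$$
For this, take $\sigma=1$. Fix a finite nonempty $\mathcal X_0\subseteq\mathcal X$, and let $h_0(z)=\max_{x\in\mathcal X_0}|\langle q(x),z\rangle|$.

**Step 1: averaging over datasets.** Consider a random dataset $D$ on $\mathcal X_0$ with independent uniform multiplicities. Let $Q$ be the law of $\mathcal M(D)-f(D)$ when the multiplicities range over $\{0,\dots,R+2t\}$. Let $Q'$ be its law when they range over $\{t,\dots,R+t\}$.

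Let $u=\pm t\,q(x)$ with $x\in\mathcal X_0$. Adding or removing $t$ copies of $x$ maps the second family of datasets injectively into the first, and we choose the direction that changes $f$ by $-u$. Group privacy then gives, for every event $A$,
$$Q'(A-u)\le e^{\varepsilon t+\eta}\,Q(A),\qquad\eta=|\mathcal X_0|\ln\frac{R+2t+1}{R+1}. \tag{7}$$
By convexity, $Q'$ is within TV distance $\omega$ of $\mathcal N(0,I)$. So $Q'(dz)\ge\chi(z)\varphi(z)\,dz$ for some $\chi:\mathbb R^d\to[0,1]$ with $\mathbb E\chi(Z)\ge1-\omega$.

**Step 2: smoothing.** Let $\varphi_s$ denote the density of $\mathcal N(0,sI)$, and let $Y\sim\mathcal N(0,(1+s)I)$. Gaussian conditioning gives $(\chi\varphi)*\varphi_s=r\,\varphi_{1+s}$, where
$$r(y)=\mathbb E\,\chi\Big(\frac y{1+s}+\sqrt{\frac s{1+s}}\,Z\Big),\qquad\mathbb E\,r(Y)\ge1-\omega.$$
Passing from $r(y-u)$ to $r(y)$ shifts $Z$ by $b=u/\sqrt{s(1+s)}$, which amounts to reweighting by $e_b(Z)$. Since $\chi^2\le\chi$ and $\mathbb Ee_b(Z)^2=e^{|b|^2}$, the Cauchy–Schwarz inequality gives
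$$r(y)^2\le r(y-u)\exp\Big(\frac{|u|^2}{s(1+s)}\Big).$$
By (7), the probability density $g=Q*\varphi_s$ satisfies $g(y)\ge e^{-\varepsilon t-\eta}\,r(y-u)\,\varphi_{1+s}(y-u)$. For each $y$, choose $u$ with $\langle u,y\rangle=t\,h_0(y)$. Using $\frac1{2(1+s)}+\frac1{s(1+s)}\le\frac1s$, we obtain
$$g(y)\ge\varphi_{1+s}(y)\,r(y)^2\exp\Big(\frac{t\,h_0(y)}{1+s}-\frac{t^2\Delta^2}s-\varepsilon t-\eta\Big).$$

**Step 3: integration.** Since $\int g=1$,
$$\mathbb E\big[r(Y)^2e^{t h_0(Y)/(1+s)}\big]\le\exp\big(\varepsilon t+\eta+t^2\Delta^2/s\big).$$
Concentration gives
$$\mathbb E\,e^{-t h_0(Y)/(1+s)}\le\exp\big(-t\,\mathbb Eh_0(Z)/\sqrt{1+s}+t^2\Delta^2/2\big).$$
By Cauchy–Schwarz, the product of the two left sides is at least $(\mathbb E\,r(Y))^2\ge e^{-2L}$. Take logarithms and let $R\to\infty$. Then enlarge $\mathcal X_0$ along a sequence whose image is dense in $q(\mathcal X)$, so that $\mathbb Eh_0(Z)\uparrow w$. Since $(1+s)^{-1/2}\ge1-s/2$ and $\frac1s+\frac12\le\frac3{2s}$, this proves (6).

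**Step 4: parameters.** Return to general $\sigma$, write $\mathcal E=\mathcal E(w)$, and suppose $\varepsilon\sigma<w-6\mathcal E$. Then $w>6\mathcal E\ge6\Delta\sqrt L$, so $\mathcal E^3=w\Delta^2L$.

Adding independent Gaussian noise to $\mathcal M$ preserves the hypotheses and increases $\sigma$. We may therefore increase $\sigma$ until $\varepsilon\sigma=w-5\mathcal E$. Since $\varepsilon\le1$, we then have $\sigma\ge\mathcal E$ and $L\sigma/\mathcal E\ge2$.

Take $s=\mathcal E/w$ and $t=\lceil L\sigma/\mathcal E\rceil\le\frac32L\sigma/\mathcal E$. Then (6) gives
$$w-5\mathcal E\ge w-\tfrac12\mathcal E-\tfrac94\mathcal E-2\mathcal E,$$
which is false. ∎

### B.3 Proof of Example 1

For large $a$, let $N=\lceil1/\bar\Phi(a+1/a)\rceil$. The Mills bound gives $N=O(a/\Phi'(a))$. Let $K$ be the product of $k$ unit $\ell_1$ balls in $\mathbb R^N$, with $k$ chosen below. Then $\Delta=\sqrt k$ and $w=k\,\mathbb EW$, where $W=\max_{i\le N}|Z_i|$.

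The variable $2\bar\Phi(W)$ is the minimum of $N$ independent uniform variables, and $\bar\Phi$ is convex on $[0,\infty)$. Hence $2\bar\Phi(\mathbb EW)\le1/(N+1)$, which gives $\mathbb EW\ge a+1/a$. Also $\mathbb EW\le\sqrt{2\ln(2N)}=O(a)$.

Let $p(x)=\Phi'(x)e^{(|x|-a)_+^2/2}$. Draw the $kN$ noise coordinates independently with density proportional to $p$, and multiply them by $\sigma=ka/\varepsilon$. Since $\ln p$ is $a$-Lipschitz and $\|u\|_1\le k$ on $K$, this noise is $\varepsilon$-DP. Moreover,
$$\big\|\sqrt p-\sqrt{\Phi'}\big\|_{L^2}^2=2\Phi'(a)\int_0^\infty e^{-ax}\big(1-e^{-x^2/4}\big)^2dx\le\frac{3\Phi'(a)}{a^5}.$$
Normalizing $p$ projects $\sqrt p$ onto the unit ball of $L^2$, so it does not increase this distance. Squared Hellinger distance is subadditive over products. The TV distance from the Gaussian is therefore at most
$$\sqrt{3kN\Phi'(a)/a^5}=O(\sqrt k/a^2).$$
This is at most $\omega$ for $k=\lfloor c\,\omega^2a^4\rfloor$, with a small universal $c>0$. Finally,
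$$w-\varepsilon\sigma\ge k/a=\Theta_\omega(a^3),\qquad w^{1/3}\Delta^{2/3}=\Theta\big((k^2a)^{1/3}\big)=\Theta_\omega(a^3),$$
and $w/\Delta\ge a\sqrt k\to\infty$. ∎

## Appendix C Deferred Proof in Section 6

*Proof of Corollary 1(a).* By the AM–GM inequality, $6\,\mathcal E(x)\le x/2+O(\Delta\sqrt L)$. Also $L=\Theta(\ln(1/\omega))$. The upper bound on $\sigma_{\rm post}$ now follows from Theorem 1(a) and (3).

For the lower bound, let $\mathcal M$ be $\varepsilon$-DP and within TV distance $\omega$ of the Gaussian mechanism for $f_K$. Theorem 3(b) gives $w\le2\varepsilon\sigma+O(\Delta\sqrt L)$. It therefore suffices to show that $\varepsilon\sigma\ge\frac15\Delta\sqrt{\ln(1/\omega)}$.

Pick $u\in K$ with $|u|=\Delta$, and let $t=\sigma\sqrt{2\ln(1/\omega)}/\Delta$. Consider the event $\{y:\langle y,u\rangle\ge t\Delta^2\}$. It has probability at most $2\omega$ on the empty dataset. It has probability at least $1/2-\omega\ge1/4$ on a dataset of $\lceil t\rceil$ records with sum $tu$. By group privacy,
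$$\varepsilon t\ge\ln(1/\omega)-\ln(8e)\ge0.3\ln(1/\omega),$$
which gives the claim. ∎

*Proof of Corollary 1(b).* The support function of $K^m$ is the sum of the support functions of its blocks. Each block of a 1-subgaussian vector is 1-subgaussian, and independent 1-subgaussian blocks form a 1-subgaussian vector. Hence both widths of $K^m$ are $m$ times those of $K$, while its radius is $\sqrt m\,\Delta$. Theorems 1 and 3 give
$$\varepsilon\sigma_{\rm post}(K^m)=m\,w_{\rm sg}(K)+O(m^{2/3}),\qquad\varepsilon\sigma_{\rm TV}(K^m)=m\,w(K)+O(m^{2/3}).$$
For $K=[-1,1]$ we have $w=\mathbb E|Z_1|=\sqrt{2/\pi}$. Every 1-subgaussian $X$ has $\mathbb E|X|\le(\mathbb EX^2)^{1/2}\le1$, with equality for a uniform random sign. So $w_{\rm sg}=1$. ∎
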